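\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm,algcompatible}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\numberwithin{algorithm}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{problem}{Problem}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\re}{Re}

\title{\bf Low Multilinear Rank Approximations from Gaussian Mode Products of Nearly Optimal Size, Sublinear in the Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
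Che, Wei and Yan proposed to compute the rank-$\mu$ Tucker factors of an $I\times I\times I$ tensor from mode products with Gaussian matrices of about $\sqrt\mu$ rows, and stated an error bound with a factor of order $I/\sqrt\mu$. We show that their bound fails at this size. Later guarantees need at least $\mu$ rows. We prove that the square root is nevertheless attainable, up to a logarithm, if the intermediate mode products are kept. For every tensor of order $N\ge3$, one pass with Gaussian matrices of
$O\big((\mu/\varepsilon^2)^{1/(N-1)}\log(N\mu/\delta)\big)$
rows yields factors of exactly the prescribed ranks. With probability $1-\delta$, the squared error is at most $1+\varepsilon$ times the error bound of the truncated higher-order singular value decomposition. Up to the logarithm, this size is optimal in both $\mu$ and $\varepsilon$ whenever it is below $\mu$, even among adaptive algorithms based on tensor-vector products. For tensors of exactly low multilinear rank we determine the threshold exactly.
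\bigskip

{\bf Keywords:} Randomized algorithms; low multilinear rank approximation; Kronecker products; inclusion-exclusion; tensor-vector products; lower bounds.
\bigskip

{\bf AMS subject classifications:} 15A69, 60B20, 65F55, 68W20
\end{abstract}

\section{Introduction}

Data in signal processing, chemometrics and scientific computing often come as tensors that are too large to be used without compression \cite{Kolda}. A standard way to compress a tensor is to project each of its modes onto a small subspace. This leads to the following problem, in which $\times_n$ denotes the mode-$n$ product.

\begin{problem}\label{prob}
Given $\cA\in\R^{I_1\times\dots\times I_N}$ and integers $1\le\mu_n\le I_n$, find matrices $\m Q_n\in\R^{I_n\times\mu_n}$ with orthonormal columns such that
\[
\widehat\cA=\cA\times_1(\m Q_1\m Q_1^\top)\cdots\times_N(\m Q_N\m Q_N^\top)
\]
is close to $\cA$ in the Frobenius norm.
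\end{problem}

The classical methods for Problem \ref{prob} are the truncated higher-order singular value decomposition (HOSVD) \cite{hosvd} and its sequential version \cite{vvm}. Both compute singular vectors of very wide matrices. For a single matrix, this step can be accelerated by multiplying with a random test matrix; see the surveys \cite{EKN,HMT}.

For tensors, dense Gaussian test matrices are used in \cite{MSK,Sun,Zhou}. They are expensive to generate and to store, so one prefers test matrices that act through mode products. Khatri-Rao products, used by Che and Wei \cite{CW}, are now well understood \cite{BM,CEMT,SVB}. Each of their columns starts with one tensor-vector product with $\cA$, and rank $\mu$ requires at least $\mu$ columns.

Kronecker products promise more. For $N=3$, Che, Wei and Yan \cite{CWY} take $\m Q_1$ from the singular value decomposition of the unfolding of $\cA\times_2\m G_2\times_3\m G_3$, where $\m G_2$ and $\m G_3$ are Gaussian with $L$ rows. This gives $L^2$ columns for the price of $L$ tensor-vector products with $\cA$. Their main theorem \cite[Theorem 4.1]{CWY} asserts that $L$ slightly above $\sqrt\mu$ suffices, at the cost of a factor of order $\sqrt{I_2I_3}/L$ in the error. Sizes of order $\mu^{1/(N-1)}$ are also used in the parallel algorithms of Minster, Li and Ballard \cite{MLB}, but their analysis requires $L$ of order $\mu^2$. Haselby {\it et al.} \cite{Haselby} prove an error factor free of the dimensions when $L$ is of order $\mu N^2\varepsilon^{-2}$ times a logarithm. Bucci and Robol \cite[Section 6]{BR} point out that every Kronecker factor should have size at least $\mu$. Indeed, Section \ref{sec:counter} shows that \cite[Theorem 4.1]{CWY} is false as stated. To our knowledge, no valid relative error bound for all tensors was known with $L<\mu$.

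We prove such a bound, with an error factor arbitrarily close to one. Our algorithm computes the same kind of mode products as \cite{CWY}, but it also uses the intermediate results, such as $\cA\times_2\m G_2$. It has two stages. The first adds the Gram matrices of all these products and obtains a preconditioner. The second adds them with alternating signs, which gives an unbiased estimate of the Gram matrix of the unfolding with variance of order $L^{-(N-1)}$, and averages logarithmically many such estimates in a robust way. With $\mu=\max_n\mu_n$, our results are as follows.
\begin{itemize}
\item With $L=O((\mu/\varepsilon^2)^{1/(N-1)}\log(N\mu/\delta))$ rows per mode, the error bound of the truncated HOSVD holds up to the factor $1+\varepsilon$, with probability $1-\delta$ (Theorem \ref{thm:main}). For $N=3$, this is $L=O(\sqrt\mu\,\varepsilon^{-1}\log(\mu/\delta))$.
\item If all multilinear ranks are at most $\mu$, then $(L+1)^{N-1}>\mu$ suffices for zero error (Theorem \ref{thm:exact}).
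\item For algorithms based on tensor-vector products, the second condition is necessary, and the first is optimal up to the logarithm in the range $L\le\mu/2$ (Theorem \ref{thm:lower}).
\end{itemize}

Several ingredients come from other settings. The alternating sum is the Boolean sum of multivariate approximation \cite{Gordon}, and mixed differences reduce the variance in a similar way in multi-index Monte Carlo \cite{MIMC}. Regularizing a Gram matrix by its tail divided by the rank follows Cohen, Musco and Musco \cite{CMM}. The first stage relies on a one-sided bound, in the spirit of the subspace injections of \cite{CEMT}. The robust average is a resolvent variant of the repeated recentering of Minsker \cite[Section 6]{Minsker}. The lower bound uses Gaussian conditioning, as is customary for matrix-vector queries \cite{SER}.

Vectors, matrices and tensors are written as $\m x$, $\m A$ and $\cA$. The symbols $\|\cdot\|_2$, $\|\cdot\|_F$, $\otimes$ and $\preceq$ stand for the Euclidean or spectral norm, the Frobenius norm, the Kronecker product and the semidefinite order. Projectors are orthogonal, $\ii$ is the imaginary unit, and $\re$ is the entrywise real part. We always assume $N\ge3$ and put $d=N-1$. Arithmetic is exact.

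Section \ref{sec:pre} collects facts on tensors and random matrices, and Section \ref{sec:hosvd} recalls the HOSVD. Section \ref{sec:alg} contains the algorithm, the main theorems, the cost and a comparison with earlier work. The proofs are in Section \ref{sec:proof}. Section \ref{sec:ex} gives two examples, and Section \ref{sec:end} lists the questions that remain.

\section{Preliminaries}\label{sec:pre}

The mode-$n$ unfolding $\m A_{(n)}$ has the mode-$n$ fibers of $\cA$ as its columns. The product $\cA\times_n\m G$ is the tensor with mode-$n$ unfolding $\m G\m A_{(n)}$. If $\m G$ has a single row, we speak of a {\it tensor-vector product}. Products in different modes commute. Multiplying by $\m G_m$ in every mode $m\ne n$ turns $\m A_{(n)}$ into $\m A_{(n)}(\bigotimes_{m\neq n}\m G_m)^\top$, with the factors in decreasing order of $m$ \cite{Kolda}.

For a positive semidefinite matrix $\m K$ with eigenvalues $\sigma_1(\m K)\ge\sigma_2(\m K)\ge\cdots$, padded with zeros, we write
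\begin{equation}\label{eq:tau}
\tau_k(\m K)=\sum_{j>k}\sigma_j(\m K)=\min_{\m P}\tr((\m I-\m P)\m K),
\end{equation}
where $\m P$ runs over the projectors of rank at most $k$. In particular, $\tau_k$ is concave. As in \cite{CWY}, $\Delta_{k+1}(\m A)=\tau_k(\m A\m A^\top)^{1/2}$ is the error of a best rank-$k$ approximation of $\m A$.

\subsection{Estimates for random matrices}

A standard Gaussian matrix has independent $N(0,1)$ entries.

\begin{theorem}[{\cite[Theorem II.13]{DS}}]\label{thm:DS}
Let $\m G\in\R^{p\times q}$ be standard Gaussian and $t>0$. With probability at least $1-2e^{-t^2/2}$, the square roots of all eigenvalues of $\m G\m G^\top$ are within $\sqrt p+t$ of $\sqrt q$.
\end{theorem}

The next lemma combines the intrinsic matrix Chernoff bound \cite[Chapter 7]{Tropp15} with Hoeffding's convexity argument \cite[Section 5]{Hoeffding}.

\begin{lemma}\label{lem:chernoff}
Let $\m X$ be a random matrix with $\m 0\preceq\m X\preceq\m I$, $\E\m X\preceq p\m I$ and $\tr\E\m X\le rp$, where $p,r>0$. Let $\overline{\m X}$ be a fixed convex combination of random matrices, each of which is distributed as the mean of $T$ independent copies of $\m X$. Then $\Prob(\|\overline{\m X}\|_2>3p)\le re^{-pT}$.
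\end{lemma}
\begin{proof}
Independent copies satisfy $\E\tr\exp(\sum_{t=1}^T\m X_t)\le\tr\exp(T\log\E e^{\m X})$, and we have $\log\E e^{\m X}\preceq(e-1)\E\m X$ \cite[Lemmas 3.4 and 5.8]{Tropp12}. The convexity of the trace exponential, and then that of the scalar exponential on $[0,p]$, give
\[
\E\tr(e^{T\overline{\m X}}-\m I)\le\tr(e^{(e-1)T\E\m X}-\m I)\le r(e^{(e-1)pT}-1).
\]
By Markov's inequality, the probability is at most $r(e^{(e-1)pT}-1)/(e^{3pT}-1)\le re^{(e-4)pT}\le re^{-pT}$.
\end{proof}

\begin{lemma}\label{lem:gauss}
{\rm(a)} If $\m G$ is standard Gaussian with $L$ rows and $\m B$ is fixed, then $\Prob(\|\m G\m B\|_F^2>2L\|\m B\|_F^2)\le e^{-L/7}$.

{\rm(b)} If $\m y$ is a Gaussian vector with arbitrary mean, whose covariance has trace $v>0$, then $\Prob(\|\m y\|_2^2\le v/300)\le1/10$.
\end{lemma}
\begin{proof}
(a) For $\m B\neq\m 0$, the ratio $\xi=\|\m G\m B\|_F^2/\|\m B\|_F^2$ is a convex combination of $\chi^2_L$ variables. Hence $\E e^{\xi/4}\le2^{L/2}$ and $\Prob(\xi>2L)\le(2/e)^{L/2}\le e^{-L/7}$.

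(b) If $v_j$ are the eigenvalues of the covariance, then $\E e^{-s\|\m y\|_2^2}\le\prod_j(1+2sv_j)^{-1/2}\le(1+2sv)^{-1/2}$. Markov's inequality with $s=150/v$ gives the bound $\sqrt{e/301}<1/10$.
\end{proof}

\section{The truncated HOSVD}\label{sec:hosvd}

Any factors in Problem \ref{prob} satisfy \cite{vvm}
\begin{equation}\label{eq:split}
\|\cA-\widehat\cA\|_F^2\le\sum_{n=1}^N\|(\m I-\m Q_n\m Q_n^\top)\m A_{(n)}\|_F^2 .
\end{equation}
The truncated HOSVD minimizes each term on the right by taking the $\mu_n$ leading eigenvectors of $\m A_{(n)}\m A_{(n)}^\top$. Its squared error is therefore at most $\sum_n\Delta_{\mu_n+1}(\m A_{(n)})^2$.

Let $\cA_{\rm best}$ be a best approximation of multilinear rank at most $\{\mu_1,\dots,\mu_N\}$. Its mode-$n$ unfolding has rank at most $\mu_n$, so
\begin{equation}\label{eq:best}
\sum_{n=1}^N\Delta_{\mu_n+1}(\m A_{(n)})^2\le N\|\cA-\cA_{\rm best}\|_F^2 .
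\end{equation}
The resulting factor $N$ is sharp for the truncated HOSVD \cite{FG}. Our aim is to match this guarantee.

\section{The algorithm and its analysis}\label{sec:alg}

This section presents Algorithm \ref{alg}, its error bound, and the lower bound that shows its size to be nearly optimal.

\subsection{Framework of the algorithm}

A {\it Gaussian family of size $\ell$} is a tuple $G=(\m G_1,\dots,\m G_N)$ of independent standard Gaussian matrices $\m G_m\in\R^{\ell\times I_m}$. For a nonempty set $\alpha$ of modes, let $\cB_\alpha$ be obtained from $\cA$ by multiplying with $\m G_m/\sqrt\ell$ in every mode $m\in\alpha$. We form two $I_n\times I_n$ matrices,
\begin{equation}\label{eq:SY}
\m S_n(G)=\sum_{\alpha}\m B_{\alpha,(n)}\m B_{\alpha,(n)}^\top,\qquad
\m Y_n(G)=\sum_{\alpha}(-1)^{|\alpha|+1}\m B_{\alpha,(n)}\m B_{\alpha,(n)}^\top,
\end{equation}
where $\alpha$ runs over the nonempty sets that do not contain $n$. For $N=3$ and $n=1$, the three terms come from $\cA\times_2\m G_2$, $\cA\times_3\m G_3$ and $\cA\times_2\m G_2\times_3\m G_3$. Only the last one is used in \cite{CWY}.

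Given $\varepsilon,\delta\in(0,1)$ and $\mu=\max_n\mu_n$, we set
\begin{equation}\label{eq:par}
\kappa=48\cdot2^d,\quad \eta=\frac{\varepsilon}{4\cdot3^d},\quad
\ell=\Big\lceil2\Big(\frac{4800\kappa^4\mu}{\eta^2}\Big)^{1/d}\Big\rceil,\quad
T=\Big\lceil192\ln\frac{N(2\mu+N)}{\delta}\Big\rceil .
\end{equation}

\begin{algorithm}[htb]
\caption{Factor matrices from one pass of Gaussian mode products}\label{alg}
\begin{algorithmic}[1]
\STATEx {\bf Input}: A tensor $\cA$, the ranks $\{\mu_1,\dots,\mu_N\}$ and the parameters (\ref{eq:par}).
\STATEx {\bf Output}: Matrices $\m Q_n\in\R^{I_n\times\mu_n}$ with orthonormal columns.
\STATE Draw independent Gaussian families $G^{(0)}$ of size $\ell T$ and $G^{(1)},\dots,G^{(T)}$ of size $\ell$. Compute the tensors $\cB_\alpha$ for each family.
\FOR {$n=1,\dots,N$}
\STATE Set $\m S=\m S_n(G^{(0)})$, $\lambda=\tau_{\mu_n}(\m S)/\mu_n$ and $\m M=\m S+\lambda\m I$.
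\STATE If $\lambda=0$, set $\widehat{\m K}=\m S$ and go to Step 8.
\STATE Set $\m Y_t=\m Y_n(G^{(t)})$ for $t=1,\dots,T$, $\m X=\m 0$ and $s=\kappa$.
\STATE While $s>\eta$, update
\[
\m X\leftarrow\m X+\re\Big[\Big(\frac1T\sum_{t=1}^T(\m Y_t-\m X+\ii s\m M)^{-1}\Big)^{-1}\Big],\qquad s\leftarrow s/2 .
\]
\STATE Set $\widehat{\m K}=\m X+\eta\m M$.
\STATE Let $\m Q_n$ consist of eigenvectors of $\widehat{\m K}$ for its $\mu_n$ largest eigenvalues.
\ENDFOR
\end{algorithmic}
\end{algorithm}

All matrices inverted in Step 6 are complex symmetric with definite imaginary part, so the inverses exist and $\m X$ stays real symmetric. Every $\cB_\alpha$ can be computed from those with $|\alpha|=1$. Thus $\cA$ is accessed only through $L=2\ell T$ tensor-vector products per mode, with vectors chosen in advance.

\begin{theorem}\label{thm:main}
For every $\cA\in\R^{I_1\times\dots\times I_N}$, the output of Algorithm {\rm\ref{alg}} satisfies, with probability at least $1-\delta$,
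\begin{equation}\label{eq:mode}
\|(\m I-\m Q_n\m Q_n^\top)\m A_{(n)}\|_F^2\le(1+\varepsilon)\Delta_{\mu_n+1}(\m A_{(n)})^2\qquad(n=1,\dots,N).
\end{equation}
On this event,
\begin{equation}\label{eq:main}
\|\cA-\widehat\cA\|_F^2\le(1+\varepsilon)\sum_{n=1}^N\Delta_{\mu_n+1}(\m A_{(n)})^2,
\end{equation}
which is at most $(1+\varepsilon)N\|\cA-\cA_{\rm best}\|_F^2$. The number of Gaussian rows per mode satisfies
\begin{equation}\label{eq:L}
L\le C\Big(\frac{\mu}{\varepsilon^2}\Big)^{1/(N-1)}\ln\frac{N\mu}{\delta},
\end{equation}
where $C$ is an absolute constant.
\end{theorem}

For tensors of exactly low rank, the matrix $\m S_n(G)$ alone suffices, and no constant or logarithm is lost.

\begin{theorem}\label{thm:exact}
Let $G$ be a Gaussian family of size $L$. If $\rank\m A_{(n)}<(L+1)^{N-1}$, then $\m S_n(G)$ and $\m A_{(n)}$ have the same range with probability one.
\end{theorem}

Neither theorem can be improved much by choosing the vectors differently.

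\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $\mu_n=\mu$ and $I_n\ge2\mu$ for all $n$, and let $\varepsilon>0$. Consider any randomized algorithm for Problem {\rm\ref{prob}} that accesses $\cA$ only through at most $L\ge1$ tensor-vector products per mode, possibly chosen adaptively. Suppose that
\[
{\rm(a)}\quad (L+1)^{N-1}\le\mu\qquad\text{or}\qquad{\rm(b)}\quad L\le\min\big\{\mu/2,\ c(\mu/\varepsilon^2)^{1/(N-1)}\big\}.
\]
Then there is a tensor for which {\rm(\ref{eq:main})} fails with probability at least $3/4$. In case {\rm(a)}, all multilinear ranks of this tensor are at most $\mu$.
\end{theorem}

\begin{remark}
The constants in {\rm(\ref{eq:par})} are chosen to keep the proofs short, and they are very large. Theorem {\rm\ref{thm:main}} determines a rate and is not a recommendation of practical parameters. Theorem {\rm\ref{thm:exact}} already applies at the sizes proposed in {\rm\cite{CWY}}.
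\end{remark}

\subsection{Computational complexity}

Let $I_1=\dots=I_N=I$ and $NL\le I$.
\begin{enumerate}
\item[(a)] For a family of size $k\le L$, the tensors $\cB_\alpha$ have at most $(I+k)^N-I^N\le2NkI^{N-1}$ entries in total. Each entry takes $2I$ operations, so the products in Step 1 take at most $4NLI^N$ operations.
\item[(b)] The matrices (\ref{eq:SY}), for all $n$ and all families, take $O(N^2LI^N)$ operations.
\item[(c)] Step 6 makes $\lceil\log_2(\kappa/\eta)\rceil=O(N+\log(1/\varepsilon))=O(N\ell)$ updates. Hence the inversions and eigendecompositions take $O(N^2LI^3)$ operations for all modes together.
\end{enumerate}
The total is $O(N^2LI^N)$. For $N=3$ it is $O(\sqrt\mu\,\varepsilon^{-1}\log(\mu/\delta)I^3)$, which for fixed $\varepsilon$ is the cost of \cite[Algorithm 4.1]{CWY} up to the logarithm. Like that algorithm, ours returns the factor matrices. The core tensor, if it is wanted, takes a second pass with leading cost $2\mu I^N$.

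\subsection{Comparison with existing randomized algorithms}

Table \ref{tab} lists the sizes required by guarantees that hold for all inputs. Every earlier entry is at least linear in $\mu$. Theorem \ref{thm:main} replaces $\mu/\varepsilon^2$ by its $(N-1)$st root.

\begin{table}[htb]
\centering\small
\begin{tabular}{lll}
\hline
Method & Random vectors per mode & Guarantee\\
\hline
Kronecker Hadamard \cite[Thm.~5.3]{MLB} & more than $\mu^2$ & factor grows with $I$\\
Kronecker sub-Gaussian \cite[Thm.~5]{Haselby} & $O(\mu N^2\varepsilon^{-2}\log(NI^N/\delta))$ & factor free of $I$\\
Khatri-Rao \cite{CEMT} & $O(\mu)$ for fixed $N,\delta$ & factor free of $I$\\
Khatri-Rao \cite[Thm.~1.3]{BM} & $2^{O(N)}\mu\varepsilon^{-2}\log^N(\mu/(\varepsilon\delta))$ & $1\pm\varepsilon$ embedding\\
\hline
Theorem \ref{thm:main} & $O((\mu/\varepsilon^2)^{1/(N-1)}\log(N\mu/\delta))$ & factor $1+\varepsilon$\\
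Theorem \ref{thm:lower} & $\Omega(\min\{\mu,(\mu/\varepsilon^2)^{1/(N-1)}\})$ & necessary for (\ref{eq:main})\\
\hline
\end{tabular}
\caption{Sizes of structured test matrices for tensors in $\R^{I\times\dots\times I}$.}\label{tab}
\end{table}

The comparison concerns the number of products with $\cA$, and hence the arithmetic cost for dense tensors. It does not concern storage: our intermediate tensors have $O(NLI^{N-1})$ entries, while the sketches in the cited papers are linear in $I$, and \cite{Haselby} also recovers the core in one pass. Sparse embeddings of the unfoldings \cite{ClW} need fewer operations when the individual entries of $\cA$ are available. They are not mode products, and Theorem \ref{thm:lower} does not cover them.

\section{Proofs of the main theorems}\label{sec:proof}

Throughout Sections \ref{sec:lemmas} and \ref{sec:pmain} we fix a mode $n$ and write $\m A=\m A_{(n)}$, $\m K=\m A\m A^\top$ and $\rho=(2/\ell)^d$. The symbol $\m P_*$ denotes a projector onto $\mu_n$ leading eigenvectors of $\m K$.

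\subsection{Some lemmas}\label{sec:lemmas}

For a Gaussian family $G$ of size $\ell$, put $\m W_m=\m G_m^\top\m G_m/\ell$ and $\m D=\bigotimes_{m\ne n}(\m I-\m W_m)$. The term of (\ref{eq:SY}) with index $\alpha$ is $\m A\m W_\alpha\m A^\top$, where $\m W_\alpha$ is the Kronecker product of $\m W_m$ for $m\in\alpha$ and of identities for the other $m\neq n$. These terms are positive semidefinite with mean $\m K$. Expanding $\m D$, we obtain
\begin{equation}\label{eq:basic}
\m Y_n(G)=\m K-\m A\m D\m A^\top,\qquad-\m S_n(G)\preceq\m Y_n(G)\preceq\m S_n(G),\qquad\E\m S_n(G)=(2^d-1)\m K .
\end{equation}
The first lemma shows that each mode contributes a factor $2/\ell$ to the variance.

\begin{lemma}\label{lem:var}
Every fixed matrix $\m B$ with $\prod_{m\ne n}I_m$ columns satisfies
\[
\E(\m B\m D\m B^\top)^2\preceq\rho\|\m B\|_F^2\,\m B\m B^\top .
\]
Moreover, both $\E\|\m B\m D\m B^\top\|_F^2$ and $\E(\tr\m B\m D\m B^\top)^2$ are at most $\rho\|\m B\|_F^4$.
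\end{lemma}
\begin{proof}
For a standard Gaussian vector $\m g$ and any square matrix $\m X$, we have $\E\,\m g\m g^\top\m X\m g\m g^\top=(\tr\m X)\m I+\m X+\m X^\top$. Since the rows of $\m G_m$ are independent,
\[
\E(\m I-\m W_m)\m X(\m I-\m W_m)=\big((\tr\m X)\m I+\m X^\top\big)/\ell .
\]
The modes are independent as well. Hence, first for Kronecker products $\m X$ and then for all $\m X$ by linearity,
\[
\E\,\m D\m X\m D=\ell^{-d}\sum_{\beta}\m I_\beta\otimes(\tr_\beta\m X)^\top .
\]
Here $\beta$ runs over all $2^d$ sets of modes other than $n$, $\tr_\beta$ is the partial trace over these modes, and $\m I_\beta$ is the identity on them. For $\m X=\m B^\top\m B$, every partial trace is positive semidefinite with trace $\|\m B\|_F^2$. So each summand is at most $\|\m B\|_F^2\m I$, and multiplying by $\m B$ and $\m B^\top$ proves the first claim.

Taking traces bounds the Frobenius norm. Applied to a single row $\m b^\top$ of $\m B$, the first claim reads $\E(\m b^\top\m D\m b)^2\le\rho\|\m b\|_2^4$. Summing over the rows by Minkowski's inequality bounds the trace.
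\end{proof}

The next lemma converts information on the alternating sum into a lower bound for the positive sum.

\begin{lemma}\label{lem:res}
Let $\m Z$ be positive definite and $\m E$ symmetric, with $-\m Z\preceq\m I-\m E\preceq\m Z$. For $0<\theta\le1/2$, let $\bm\Pi$ be the spectral projector of $\m Z$ for the eigenvalues below $\theta$. Then
\[
\bm\Pi\preceq2\theta\m Z+2\m E^2,\qquad\tr\bm\Pi\le4\|\m E\|_F^2 .
\]
\end{lemma}
\begin{proof}
Fix $\m x\neq\m 0$, and put $\m y=(\theta\m I+\m Z)^{-1}\m x$ and $u=\m x^\top\m y=\m y^\top\m Z\m y+\theta\|\m y\|_2^2$. By hypothesis, $\|\m Z^{-1/2}(\m I-\m E)\m Z^{-1/2}\|_2\le1$. The Cauchy-Schwarz inequality gives
\begin{align*}
u=\m x^\top(\m I-\m E)\m y+\m x^\top\m E\m y
&\le(\m x^\top\m Z\m x)^{1/2}(\m y^\top\m Z\m y)^{1/2}+\|\m E\m x\|_2\|\m y\|_2\\
&\le\big(\m x^\top\m Z\m x+\|\m E\m x\|_2^2/\theta\big)^{1/2}u^{1/2}.
\end{align*}
Thus $(\theta\m I+\m Z)^{-1}\preceq\m Z+\m E^2/\theta$. Since $\bm\Pi\preceq2\theta(\theta\m I+\m Z)^{-1}$, the first claim follows. A unit vector $\m x$ in the range of $\bm\Pi$ has $\m x^\top\m E\m x\ge1-\m x^\top\m Z\m x\ge1/2$. So $\m E$ has at least $\tr\bm\Pi$ eigenvalues that are at least $1/2$, which proves the second claim.
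\end{proof}

The analysis of Step 6 is deterministic. This is why the same samples can be used in every update.

\begin{lemma}\label{lem:step}
Let $s>0$, and let $\m F,\m E_1,\dots,\m E_T$ be real symmetric with $\|\m F\|_2\le s$ and
$\frac1T\sum_t\m E_t^2(\m E_t^2+s^2\m I)^{-1}\preceq\frac1{64}\m I$.
Then $\m R=\frac1T\sum_t(\m F+\m E_t+\ii s\m I)^{-1}$ satisfies $\|\re(\m R^{-1})-\m F\|_2\le s/2$.
\end{lemma}
\begin{proof}
Put $\m R_t=(\m F+\m E_t+\ii s\m I)^{-1}$, so that $\|\m R_t\|_2\le1/s$, and put $\m C=\frac1T\sum_t\m R_t\m E_t$. We have
\[
\m R_t\m E_t=(\m I-\m R_t\m F)(\m E_t+\ii s\m I)^{-1}\m E_t,\qquad\|\m I-\m R_t\m F\|_2\le2 .
\]
For a complex unit vector $\m z$, it follows that
\[
\|\m C\m z\|_2\le2\Big(\frac1T\sum_t\m z^*\m E_t^2(\m E_t^2+s^2\m I)^{-1}\m z\Big)^{1/2}\le\frac14 .
\]
From $\m R(\m F+\ii s\m I)=\m I-\m C$ we get
\[
\m R^{-1}-(\m F+\ii s\m I)=(\m F+\ii s\m I)\m C(\m I-\m C)^{-1}.
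\]
The norm of this matrix is at most $\sqrt2s/3<s/2$. Taking the real part does not increase the norm.
\end{proof}

Our preconditioner can overestimate $\m K$ badly in a few random directions. The following lemma makes this harmless, because it involves only the trace of $\m M$ on a fixed subspace. It is the reason for the shift in Step 7.

\begin{lemma}\label{lem:upper}
Let $\m M=\m S+\lambda\m I$ with $\m S\succeq\m 0$ and $\lambda\ge0$. Suppose that $\m K\preceq\widehat{\m K}\preceq\m K+\gamma\m M$ with $\gamma\geq0$. If $\m P$ projects onto $\mu_n$ leading eigenvectors of $\widehat{\m K}$, then
\[
\tr((\m I-\m P)\m K)\le\tau_{\mu_n}(\m K)+\gamma\big(\tr((\m I-\m P_*)\m S)+\lambda\mu_n\big).
\]
\end{lemma}
\begin{proof}
Let $\m P_+$ project onto the sum of the ranges of $\m P$ and $\m P_*$. Then $\m P_+-\m P$ and $\m P_+-\m P_*$ are projectors of rank at most $\mu_n$. By $\m K\preceq\widehat{\m K}$ and the choice of $\m P$,
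\begin{align*}
\tr((\m P_+-\m P)\m K)&\le\tr((\m P_+-\m P)\widehat{\m K})\le\tr((\m P_+-\m P_*)\widehat{\m K})\\
&\le\tr((\m P_+-\m P_*)\m K)+\gamma\big(\tr((\m I-\m P_*)\m S)+\lambda\mu_n\big).
\end{align*}
Add $\tr((\m I-\m P_+)\m K)$ to both sides.
\end{proof}

For the lower bound we need the fact that a nearly optimal subspace is nearly invariant.

\begin{lemma}\label{lem:off}
Let $\m P$ be a projector of rank $\mu_n$, and let $\omega$ be the difference between the largest and the smallest eigenvalue of $\m K$. Then
\[
\|(\m I-\m P)\m K\m P\|_F^2\le\omega\big(\tr((\m I-\m P)\m K)-\tau_{\mu_n}(\m K)\big).
\]
\end{lemma}
\begin{proof}
Split $\m K-\sigma_{\mu_n}(\m K)\m I=\m K_+-\m K_-$ into its positive and negative parts, so that $\omega=\|\m K_+\|_2+\|\m K_-\|_2$. Put $a=\tr((\m I-\m P)\m K_+)$ and $b=\tr(\m P\m K_-)$. As $\m P$ and $\m P_*$ have equal traces, $\tr((\m P_*-\m P)\m K)=a+b$. Furthermore,
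\[
\|(\m I-\m P)\m K\m P\|_F\le\|(\m I-\m P)\m K_+\|_F+\|\m K_-\m P\|_F
\le\sqrt{a\|\m K_+\|_2}+\sqrt{b\|\m K_-\|_2}\le\sqrt{\omega(a+b)}.\qedhere
\]
\end{proof}

\subsection{Proving Theorems \ref{thm:main} and \ref{thm:exact}}\label{sec:pmain}

We begin with the exact case, which is needed for the general one.

\begin{proof}[Proof of Theorem \ref{thm:exact}]
The range of $\m S_n(G)$ lies in that of $\m A$. Regard the row space $V$ of $\m A$ as a space of tensors of order $d$. If $\m S_n(G)\m x=\m 0$, the terms with $|\alpha|=1$ show that $\cX=\m A^\top\m x\in V$ satisfies $\cX\times_m\m G_m=0$ for all $m\ne n$. So it suffices to prove that the map $\cX\mapsto(\cX\times_m\m G_m)_{m\ne n}$ is almost surely injective on $V$. Injectivity fails exactly when certain polynomials in $G$ vanish. Hence it fails either on a null set or for every $G$. Suppose that it fails for every $G$.

Draw $L+1$ independent standard Gaussian vectors $\m g_{m,0},\dots,\m g_{m,L}$ in each mode $m\ne n$. For each $\m j\in\{0,\dots,L\}^d$, choose a nonzero $\cX_{\m j}\in V$ such that $\cX_{\m j}\times_m\m g_{m,i}^\top=0$ whenever $i\ne j_m$. Make the choice a measurable function of these vectors only. Then
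\[
\Big\langle\cX_{\m j},\bigotimes_{m\neq n}\m g_{m,k_m}\Big\rangle
\]
vanishes for $\m k\ne\m j$. For $\m k=\m j$ it is almost surely nonzero, because the vectors $\m g_{m,j_m}$ are independent of $\cX_{\m j}$. Thus the $(L+1)^d$ tensors $\cX_{\m j}$ are linearly independent, which contradicts $\dim V<(L+1)^d$.
\end{proof}

In the next two theorems we abbreviate $r=\mu_n$ and $\Delta=\Delta_{r+1}(\m A)$, and we assume $\Delta>0$. The choice (\ref{eq:par}) gives
\begin{equation}\label{eq:rho}
\rho\le\frac{\eta^2}{4800\kappa^4r}\le\frac1{600\kappa^2r}.
\end{equation}
The first theorem describes the preconditioner.

\begin{theorem}\label{thm:pilot}
With probability at least $1-(r+N)e^{-T/7}$, the quantities in Step {\rm3} satisfy $\lambda>0$ and
\begin{equation}\label{eq:pilot}
\m K\preceq\kappa\m M,\qquad\tr(\m M^{-1}\m K)\le5\kappa^2r,\qquad
\lambda r\le\tr((\m I-\m P_*)\m S)\le3^d\Delta^2 .
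\end{equation}
\end{theorem}
\begin{proof}
Cut each matrix of $G^{(0)}$ into $T$ blocks of $\ell$ rows. An index $\m t\in(\mathbb Z/T\mathbb Z)^d$ selects one block in each mode $m\ne n$. Let $\m S_{\m t}$ and $\m D_{\m t}$ be the matrices $\m S_n$ and $\m D$ built from the selected blocks. Since $\m S_n$ is affine in each $\m W_m$, the matrix $\m S$ is the mean of all $\m S_{\m t}$. The indices split into the classes $\{\m t+j(1,\dots,1):0\le j<T\}$, and the $T$ members of a class use disjoint blocks. Therefore Lemma \ref{lem:chernoff} applies to means over $\m t$.

{\it A lower bound with a fixed shift.} Put $\lambda_0=\Delta^2/(4\kappa r)$, $\m H=\m K+\lambda_0\m I$ and $\m B=\m H^{-1/2}\m A$. Then $\m B\m B^\top\preceq\m I$ and
\begin{equation}\label{eq:eff}
\|\m B\|_F^2=\tr(\m H^{-1}\m K)\le r+\Delta^2/\lambda_0\le5\kappa r .
\end{equation}
Let $\m Z_{\m t}=\m H^{-1/2}(\m S_{\m t}+\lambda_0\m I)\m H^{-1/2}$ and $\m E_{\m t}=\m B\m D_{\m t}\m B^\top$. By (\ref{eq:basic}), we have $-\m Z_{\m t}\preceq\m I-\m E_{\m t}\preceq\m Z_{\m t}$ and $\E\m Z_{\m t}\preceq2^d\m I$. Let $\bm\Pi_{\m t}$ be the projector of Lemma \ref{lem:res} with $\theta=2/\kappa$. That lemma, Lemma \ref{lem:var} and (\ref{eq:rho}) give
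\[
\E\bm\Pi_{\m t}\preceq\Big(\frac1{12}+10\rho\kappa r\Big)\m I\preceq\frac16\m I,\qquad
\tr\E\bm\Pi_{\m t}\le100\rho\kappa^2r^2\le\frac r6 .
\]
By Lemma \ref{lem:chernoff}, the mean of the $\bm\Pi_{\m t}$ is at most $\m I/2$, except with probability $re^{-T/6}$. Averaging $\m Z_{\m t}\succeq\theta(\m I-\bm\Pi_{\m t})$ then yields
\begin{equation}\label{eq:H}
\m H\preceq\kappa(\m S+\lambda_0\m I).
\end{equation}

{\it The computed shift is at least $\lambda_0$.} Comparing the eigenvalues with indices $r+1,\dots,2r$ in (\ref{eq:H}), we find
\begin{equation}\label{eq:mid}
\Delta^2-\tau_{2r}(\m K)\le\kappa\tau_r(\m S)+\Delta^2/4 .
\end{equation}
To bound $\tau_{2r}(\m K)$, put $\m A'=(\m I-\m P_*)\m A$, $\m F_{\m t}=\m A'\m D_{\m t}\m A'^\top$ and $\xi_{\m t}=|\tr\m F_{\m t}|+\sqrt r\|\m F_{\m t}\|_F$. By (\ref{eq:basic}),
\[
(\m I-\m P_*)\m S_{\m t}(\m I-\m P_*)\succeq\m A'\m A'^\top-\m F_{\m t}.
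\]
The eigenvalues of the left side do not exceed those of $\m S_{\m t}$. Also $\tau_r(\m A'\m A'^\top)=\tau_{2r}(\m K)$, and $|\tr((\m I-\m P)\m F_{\m t})|\le\xi_{\m t}$ for every projector $\m P$ of rank at most $r$. So (\ref{eq:tau}) gives $\tau_r(\m S_{\m t})\ge\tau_{2r}(\m K)-\xi_{\m t}$.

Lemma \ref{lem:var} shows that $\E\xi_{\m t}^2\le4r\rho\Delta^4$, whence $\Prob(\xi_{\m t}>\Delta^2/4)\le64r\rho\le1/6$. Apply Lemma \ref{lem:chernoff} to the indicators of these events. Except with probability $e^{-T/6}$, at least half of the indices have $\xi_{\m t}\le\Delta^2/4$. As $\tau_r$ is concave and nonnegative, we then have
\[
\tau_{2r}(\m K)\le2\tau_r(\m S)+\Delta^2/4 .
\]
Adding (\ref{eq:mid}) gives $\Delta^2/2\le(\kappa+2)\tau_r(\m S)\le2\kappa\tau_r(\m S)$, that is, $\lambda\ge\lambda_0$. Now (\ref{eq:H}) implies $\m H\preceq\kappa\m M$. Together with (\ref{eq:eff}), this proves the first two inequalities of (\ref{eq:pilot}).

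{\it The trace on the tail.} The bound $\lambda r\le\tr((\m I-\m P_*)\m S)$ follows from (\ref{eq:tau}). Take the tensor with unfolding $\m A'$, and multiply it in each mode $m\ne n$ by the matrix that stacks $\m I$ on $\m G_m^{(0)}/\sqrt{\ell T}$. The result has squared norm $\Delta^2+\tr((\m I-\m P_*)\m S)$. By Lemma \ref{lem:gauss}(a), conditionally on the earlier modes, each product increases the squared norm by a factor of at most $3$, except with probability $e^{-\ell T/7}$. This proves the last inequality.

The total failure probability is at most $(r+1)e^{-T/6}+de^{-T/7}\le(r+N)e^{-T/7}$.
\end{proof}

\begin{theorem}\label{thm:second}
Fix $G^{(0)}$ such that $\lambda>0$ and {\rm(\ref{eq:pilot})} holds. With probability at least $1-re^{-T/192}$, the matrix in Step {\rm7} satisfies $\m K\preceq\widehat{\m K}\preceq\m K+2\eta\m M$.
\end{theorem}
\begin{proof}
Now put $\m B=\m M^{-1/2}\m A$, so that $\m B\m B^\top\preceq\kappa\m I$ and $\|\m B\|_F^2\le5\kappa^2r$. The matrices $\m E_t=\m M^{-1/2}(\m Y_t-\m K)\m M^{-1/2}$ are independent copies of $-\m B\m D\m B^\top$. Lemma \ref{lem:var} and (\ref{eq:rho}) give
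\[
\E\m E_t^2\preceq5\rho\kappa^3r\,\m I\preceq\frac{\eta^2}{192}\m I,\qquad
\tr\E\m E_t^2\le25\rho\kappa^4r^2\le\frac{\eta^2r}{192}.
\]
The matrix $\m E_t^2(\m E_t^2+\eta^2\m I)^{-1}$ is bounded above by both $\m I$ and $\m E_t^2/\eta^2$. By Lemma \ref{lem:chernoff} with $p=1/192$, the inequality
\[
\frac1T\sum_{t=1}^T\m E_t^2(\m E_t^2+s^2\m I)^{-1}\preceq\frac1{64}\m I
\]
holds for $s=\eta$, and hence for all $s\ge\eta$, except with probability $re^{-T/192}$.

On this event we claim that $\m F=\m M^{-1/2}(\m K-\m X)\m M^{-1/2}$ satisfies $\|\m F\|_2\le s$ throughout Step 6. This is true at the start, where $\m F=\m B\m B^\top$ and $s=\kappa$. Since
\[
\m Y_t-\m X+\ii s\m M=\m M^{1/2}(\m F+\m E_t+\ii s\m I)\m M^{1/2},
\]
an update replaces $\m F$ by $\m F-\re(\m R^{-1})$, with $\m R$ as in Lemma \ref{lem:step}. That lemma proves the claim by induction. At the end $s\le\eta$, so $-\eta\m M\preceq\m X-\m K\preceq\eta\m M$.
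\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix $n$. If $\Delta=0$, then $\rank\m A\le\mu_n<(\ell T+1)^d$. By Theorem \ref{thm:exact}, $\m S$ almost surely has the range of $\m A$. Then $\lambda=0$, the range of $\m Q_n$ contains that of $\m A$, and (\ref{eq:mode}) holds for this mode.

If $\Delta>0$, the conclusions of Theorems \ref{thm:pilot} and \ref{thm:second} both hold, except with probability $(2\mu+N)e^{-T/192}\le\delta/N$. Lemma \ref{lem:upper} with $\gamma=2\eta$ then gives
\[
\|(\m I-\m Q_n\m Q_n^\top)\m A\|_F^2\le\Delta^2+4\eta\,3^d\Delta^2=(1+\varepsilon)\Delta^2 .
\]
A union bound over $n$ proves (\ref{eq:mode}). The bounds for $\cA-\widehat\cA$ follow from (\ref{eq:split}) and (\ref{eq:best}). Finally, $\ell=\lceil288\,(76800\cdot48^4\mu/\varepsilon^2)^{1/d}\rceil$, which gives (\ref{eq:L}) with a constant independent of $N$.
\end{proof}

\begin{remark}
The first stage alone gives a bound free of the dimensions. Let $\m Q_n$ consist of the $\mu_n$ leading left singular vectors of the matrices $\m B_{\alpha,(n)}$ of $G^{(0)}$ that occur in {\rm(\ref{eq:SY})}, placed side by side. This is the procedure of {\rm\cite{CWY}} with the intermediate products appended. These vectors are leading eigenvectors of $\kappa\m M$. On the event of Theorem {\rm\ref{thm:pilot}}, Lemma {\rm\ref{lem:upper}} with $\widehat{\m K}=\kappa\m M$ and $\gamma=\kappa$ bounds the squared error in mode $n$ by $(1+96\cdot6^d)\Delta^2$.
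\end{remark}

\subsection{Proving Theorem \ref{thm:lower}}

\begin{proof}
Put $J=L+1$ in case (a) and $J=2L$ in case (b). In both cases $L<J\le\mu$. Let $\cA$ have independent standard Gaussian entries in its leading $2\mu\times J\times\dots\times J$ block and zeros elsewhere. By averaging, it suffices to show that every deterministic algorithm fails on this random tensor with probability at least $3/4$.

Let $\m A\in\R^{2\mu\times q}$, with $q=J^d$, be the mode-$1$ unfolding of the block, and let $\m K=\m A\m A^\top$. The other unfoldings have rank at most $\mu$. So the right side of (\ref{eq:main}) equals $(1+\varepsilon)\tau_\mu(\m K)$. Project the range of $\m Q_1$ onto the first $2\mu$ coordinates, enlarge the result to dimension $\mu$ if necessary, and let $\m P$ be the projector onto this subspace of $\R^{2\mu}$. Neither operation increases the distance to a column of $\m A$. So the left side of (\ref{eq:main}) is at least $\tr((\m I-\m P)\m K)$.

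{\it The part that the algorithm has not seen.} Restrict the query vectors to the block, and let $F_m$ be their span in mode $m$. By adding queries at the end, we may assume $\dim F_m=L$. Each query reveals the projection of the block onto a subspace determined by the earlier answers. Orthogonal components of a standard Gaussian vector are independent. By induction over the queries, conditionally on all answers, the component of the block in $F_1^\perp\otimes\dots\otimes F_N^\perp$ is therefore standard Gaussian, and the complementary component is known.

Put $k=\mu-L\ge1$ and $q_0=(J-L)^d\ge1$. Let the $q_0$ columns of $\m V$ be an orthonormal basis of $\bigotimes_{m\ge2}F_m^\perp$. Let $\m U_1$ and $\m U_2$ consist of $k$ orthonormal vectors in ${\rm range}(\m P)\cap F_1^\perp$ and in $\ker(\m P)\cap F_1^\perp$, respectively. All three can be chosen as functions of the answers. Conditionally on the answers, $\m Z_i=\m U_i^\top\m A\m V$ for $i=1,2$ are independent standard Gaussian $k\times q_0$ matrices, and
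\begin{equation}\label{eq:block}
\m U_2^\top\m K\m U_1=\m U_2^\top\m A(\m I-\m V\m V^\top)\m A^\top\m U_1+\m Z_2\m Z_1^\top ,
\end{equation}
where the first term is known.

{\it The case $q\le\mu$.} This includes (a). Here all multilinear ranks are at most $\mu$, and $\tau_\mu(\m K)=0$. The matrix (\ref{eq:block}) is almost surely nonzero. Hence $(\m I-\m P)\m A\ne\m 0$, and (\ref{eq:main}) fails.

{\it The case $q>\mu$.} We are in case (b), so $k\ge\mu/2$ and $q_0=2^{-d}q$. Apply Lemma \ref{lem:gauss}(b) first to $\m Z_1$. Then apply it, given $\m Z_1$, to (\ref{eq:block}), whose covariance has trace $k\|\m Z_1\|_F^2$. With probability at least $4/5$,
\[
\|(\m I-\m P)\m K\m P\|_F^2\ge\|\m U_2^\top\m K\m U_1\|_F^2\ge\frac{k^2q_0}{300^2}\ge\frac{2^{-d}\mu^2q}{360000}.
\]
Let $w=\sqrt{2\mu}+3\le4.5\sqrt\mu$. By Theorem \ref{thm:DS}, with probability at least $1-2e^{-9/2}>0.97$,
\[
\omega\le4w(\sqrt q+w)\le100\sqrt{\mu q},\qquad\tau_\mu(\m K)\le\mu(\sqrt q+w)^2\le31\mu q ,
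\]
where $\omega$ is as in Lemma \ref{lem:off}. Also $\tau_\mu(\m K)>0$ almost surely. With probability at least $3/4$ all these bounds hold, and Lemma \ref{lem:off} gives
\[
\frac{\tr((\m I-\m P)\m K)}{\tau_\mu(\m K)}-1>c_02^{-d}\sqrt{\mu/q},\qquad c_0=5\cdot10^{-10}.
\]
Take $c=c_0/8$. Since $d\ge2$, condition (b) implies $q=(2L)^d\le c_0^24^{-d}\mu/\varepsilon^2$. The right side above is then at least $\varepsilon$, so (\ref{eq:main}) fails.
\end{proof}

\section{Examples}\label{sec:ex}

The two examples below are worked out by hand; we report no numerical experiments. They explain why both changes to the algorithm of \cite{CWY} are made.

\subsection{A tensor on which a single Kronecker product fails}\label{sec:counter}

Let $I>\mu$, let $\m U=[\m u_1,\dots,\m u_\mu]\in\R^{I\times\mu}$ be standard Gaussian, and let
\begin{equation}\label{eq:ex}
\cA=\sum_{j=1}^\mu\m u_j\circ\m e_j\circ\m e_1\in\R^{I\times I\times I},
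\end{equation}
where $\circ$ is the outer product and the $\m e_j$ are coordinate vectors. Then $\Delta_{\mu+1}(\m A_{(n)})=0$ for $n=1,2,3$. Suppose that $\m G_2$ has $L<\mu$ rows, and let $\m H$ consist of its first $\mu$ columns. The mode-$1$ unfolding of $\cA\times_2\m G_2\times_3\m G_3$ is $(\m G_3\m e_1)^\top\otimes(\m U\m H^\top)$.

Fix $\m G_2$ and $\m G_3$, and take a unit vector $\m z\in\ker\m H$. The vector $\m U\m z$ lies in the range of $\m A_{(1)}$. It is standard Gaussian and independent of $\m U\m H^\top$. So it almost surely lies outside the range of any $\m Q_1\in\R^{I\times\mu}$ computed from the sketch. By Fubini's theorem, for almost every fixed $\m U$ the error is positive with probability one.

Now take $\mu=k^2$, $L=2k$ and $I>4k^2$, with $k\ge3$. The hypotheses of \cite[Theorem 4.1]{CWY} hold, and that theorem predicts zero error with probability tending to one as $k$ grows. Hence it is false as stated. Its proof uses the inequality $\sigma_{\min}(\m Q^\top\m B)\ge\sigma_{\min}(\m B)$ for a tall matrix $\m B$ and a matrix $\m Q$ with orthonormal columns \cite[Lemma 5.1]{CWY}. This fails when the columns of $\m Q$ are orthogonal to the range of $\m B$. In contrast, the intermediate product $\cA\times_3\m G_3$ reveals the whole range of $\m U$ already for $L=1$.

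\subsection{Outliers of the alternating sum}

Take $\m u_j=\m e_j$ in (\ref{eq:ex}) and a Gaussian family of size $\ell$. On the first $\mu$ coordinates we have $\m K=\m I$, and (\ref{eq:basic}) becomes
\[
\m K-\m Y_1(G)=\big(1-\|\m G_3\m e_1\|_2^2/\ell\big)\big(\m I-\m H^\top\m H/\ell\big).
\]
Let $\ell$ be of order $\sqrt\mu$. The scalar factor is typically of order $\ell^{-1/2}$. The matrix factor has $\mu-\ell$ eigenvalues equal to one and $\ell$ eigenvalues of order $\mu/\ell$ in absolute value. Thus the error is small in most directions, but of order $\mu^{1/4}$ in $\ell$ random directions. An arithmetic mean of logarithmically many samples would not remove these outliers, whereas Step 6 does.

\section{Conclusion and discussion}\label{sec:end}

We have determined, up to one logarithmic factor, how many tensor-vector products per mode are needed to compute Tucker factors within $1+\varepsilon$ of the HOSVD bound. The answer is $(\mu/\varepsilon^2)^{1/(N-1)}$, as long as this number is below $\mu$, and one pass with Gaussian matrices attains it. For third-order tensors this confirms the square-root scaling proposed in \cite{CWY}, for a different use of the same products, and it replaces an error factor of order $I/\sqrt\mu$ by $1+\varepsilon$.

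Several questions remain. We do not know whether the factor $\log\mu$ in (\ref{eq:L}) is necessary; by Theorem \ref{thm:exact} it is not for tensors of exactly low rank. Our lower bound does not match the upper bound when $(\mu/\varepsilon^2)^{1/(N-1)}$ is much larger than $\mu$. Finally, practical use would require much smaller constants and an implementation that avoids Gram matrices in floating point arithmetic.

\end{document}
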